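# On the Tradeoff Between Memory and Iterations in a Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin proved asymptotic convergence of the SVM$^{\text{light}}$ decomposition method by counting over windows of $2l$ iterations, where $l$ is the number of training points. We ask how long a window must be to give fast finite termination if its working sets are merged. The method studied selects all free variables and all violators of the optimality condition, keeps them for $r$ iterations, and solves subproblems exactly. For $3\le r\le l/620$, the logarithm of its worst-case number of iterations is $O((l/r)\log r)$ and $\Omega((l/r)\log r/\log\log r)$. Thus the number of iterations is polynomial if $r=\Omega(l)$, but not if $r=o(l/\log\log l)$. The examples are built from Ruzsa–Szemerédi graphs. They have positive definite kernel matrices and polynomial bit length, but are badly conditioned and use a large penalty parameter. The factor $\log\log r$ between the bounds remains open.**

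***Index Terms*—Chunking, decomposition methods, induced matchings, lower bounds, support vector machines (SVMs).**

## I. Introduction

Training a support vector machine (SVM) on $l$ points with labels $y_i\in\{1,-1\}$ amounts to solving

$$\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad 0\le\alpha_i\le C,\qquad y^T\alpha=0. \tag{1}$$

Here $e$ is the all-ones vector, $C>0$, and $Q_{ij}=y_iy_jK_{ij}$ for a positive semidefinite kernel matrix $K$. A decomposition method chooses a working set $B$ at the current point $\bar\alpha$ and solves

$$\text{problem (1) with the additional constraints }\alpha_i=\bar\alpha_i,\ i\notin B. \tag{2}$$

SVM$^{\text{light}}$ [12] chooses $B$ by sorting $y_i\nabla f(\bar\alpha)_i$ in decreasing order. One scan starts at the top and looks for indexes where $y_i\bar\alpha_i$ can decrease. Another starts at the bottom and looks for indexes where it can increase. Indexes are taken in pairs, one from each scan, until an even limit $q$ is reached or the scans meet.

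Lin [13] proved that every limit point of this method is optimal if all principal submatrices of $Q$ of order at most $q$ are positive definite. His proof combines the exact solution of (2) with a count over $2l$ consecutive iterations. He also analyzed the selection without the limit $q$, and suggested that late iterations might examine fewer indexes.

We ask how far such convergence can be strengthened toward termination in a number of iterations that depends only on $l$. We give the method every violating index and merge the selections of a whole window. Call $\alpha_i$ *free* if $0<\alpha_i<C$.

*Algorithm I.1—Decomposition With Memory $r$:*

1) Solve (2) at the zero vector, with $B^0$ consisting of the first index of each class. Let $\alpha^1$ be a solution and $b^1$ a multiplier of the equality $y^T\alpha=0$. Set $k=1$.
2) If $\alpha^k$ is optimal for (1), stop. Otherwise put $g^k=\nabla f(\alpha^k)+b^ky$ and define the *violators*
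$$V^k=\{i\mid \alpha_i^k=0,\ g_i^k<0\}\cup\{i\mid \alpha_i^k=C,\ g_i^k>0\}.$$
Let $A^k$ be the union of $V^k$, the free indexes, and the SVM$^{\text{light}}$ selection.
3) Solve (2) at $\alpha^k$ with $B^k=A^k\cup\dots\cup A^{\max(1,k-r+1)}$ to obtain $\alpha^{k+1}$ and $b^{k+1}$. Increase $k$ and return to Step 2).

For $r=1$ this is a form of chunking [2]. Keeping part of the previous working set is also common in software [17].

Let $T(l,r)$ be the largest number of executions of Step 3), over all problems with at most $l$ points, all $q$, and all choices left open above. We prove that, for absolute constants $c_1,c_2>0$,

$$c_1\,\frac lr\,\frac{\log r}{\log\log r}\ \le\ \log T(l,r)\ \le\ c_2\,\frac lr\,\log r,\qquad 3\le r\le \frac{l}{620}. \tag{3}$$

A window of length at least $l$ gives at most $l$ iterations. A window of length $\lfloor l/620\rfloor$ can already need $l^{1+\Omega(1/\log\log l)}$, and a window of length $o(l/\log\log l)$ admits no polynomial bound. On our examples, the SVM$^{\text{light}}$ selection with $q\ge l$ is all of $A^k$. The lower bounds therefore also hold, from the same $\alpha^1$, when only those selections are merged.

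Known polynomial bounds for decomposition methods, such as [11] and [14], concern approximate solutions and depend on the magnitudes of $C$ and $Q$. Exponential examples are known for SVM regularization paths [9] and for Wolfe's method [5]. Disser and Mosis [6] recently treated further rules for Wolfe's method, as well as the Lawson–Hanson algorithm. These methods admit one variable at a time and do not keep discarded variables in the subproblem.

Closer in spirit is Friedmann's exponential example for strategy iteration with the best combination of improving switches [8]. We borrow his idea of a counter whose higher bits are kept from closing by a changing distraction. Our upper bound uses an observation from the analysis of Clarkson's algorithm [4], [3, Lemma 3.2]: later solutions must involve earlier violators.

There are two obstacles to proving the lower bound in (3).

1) The natural way to defeat memory is to split the indexes into $r+1$ classes and let the classes violate in turn. Section II shows that such runs have length at most $(r+1)3^{l/(r+1)}$. This is polynomial already for $r=l/\log l$. To go further, the same indexes must be regrouped in many different ways.
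2) One fixed convex quadratic must produce all these regroupings.

We handle the first obstacle with graphs containing many large induced matchings [15], [7]. Such graphs have been used in streaming and dynamic matching [10], [1]. Our main construction handles the second by turning any such graph into a slow SVM problem.

Section II proves the upper bound. Section III outlines the construction, and Section IV proves the lower bound. Section V gives extensions, and Section VI concludes.

## II. Analysis of the Working Set Selection

In this section $Q$ need only be positive semidefinite. The *pattern* of a nonoptimal iterate $\alpha^k$ is the set $V^k$ together with the values $\alpha_i^k\in\{0,C\}$, $i\in V^k$.

*Lemma II.1:* The sets $V^k$ are nonempty, and any $r+1$ consecutive ones are pairwise disjoint. No pattern occurs twice.

*Proof:* By induction, all variables of $\alpha^k$ outside $B^{k-1}$ are at bounds. The Karush–Kuhn–Tucker (KKT) condition of (2) therefore gives $g_i^k=0$ for every free index, and $V^k\cap B^{k-1}=\emptyset$. The latter proves disjointness. If $V^k$ were empty, $\alpha^k$ would satisfy the KKT condition of (1).

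At a nonoptimal point, the first pair selected by SVM$^{\text{light}}$ gives a feasible descent direction. Hence $f$ strictly decreases. For $k'>k$, convexity gives

$$0>f(\alpha^{k'})-f(\alpha^k)\ge\sum_i g_i^k(\alpha_i^{k'}-\alpha_i^k).$$

Terms with $i\notin V^k$ are nonnegative. So $\alpha^{k'}$ differs from $\alpha^k$ somewhere on $V^k$, and the patterns differ. ■

*Theorem II.2:* For all $r\ge1$,

$$T(l,r)\le(r+1)\,\bigl(6(r+1)\bigr)^{l/(r+1)}.$$

If $r\ge l$, then $T(l,r)\le l$.

*Proof:* Put $p=r+1$. Among any $p$ consecutive iterations, one has $1\le|V^k|\le l/p$. The number of patterns of size at most $l/p$, including the empty one, is at most

$$\sum_{j\le l/p}\binom lj2^j\le(2p)^{l/p}\sum_j\binom ljp^{-j}\le(6p)^{l/p}.$$

Divide the run into blocks of length $p$ and apply Lemma II.1. The second claim holds because there are no $l+1$ disjoint nonempty sets of indexes. ■

Suppose that each index violates only at iterations in one residue class modulo $r+1$. Some class then has at most $l/(r+1)$ indexes, and so fewer than $3^{l/(r+1)}$ nonempty patterns. This gives the limitation stated in the introduction.

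The next lemma connects our examples with SVM$^{\text{light}}$.

*Lemma II.3:* Suppose that the indexes form pairs with opposite labels, equal values of $\alpha_i^k$, and equal values of $\nabla f(\alpha^k)_i$. Suppose also that $b^k=0$, no variable equals $C$, and the gradient vanishes exactly at the free indexes. Then SVM$^{\text{light}}$ selects only violators and free indexes. If $q\ge l$, it selects all of them.

*Proof:* In the positive part of the sorted list, the top scan can take exactly the violators with label $-1$. In the negative part, the bottom scan can take exactly their partners. The scans therefore reach the zero part together. That part consists of an even number of free indexes, and both scans can take these. ■

## III. Outline of the Lower Bound Proof

This section is informal. We work with a minimum-norm problem whose constraints correspond to SVM indexes.

The first component is a counter with $L$ digits in base $\beta$. Its violated constraints alternate between two colors. On its own, the counter would be defeated by memory, because constraints of both colors would accumulate in the working set.

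We therefore insert a pause before every step of the counter. During a pause, auxiliary constraints are violated one after another. Their violations are added to the slacks of the counter constraints. The counter's violators then appear satisfied, and the algorithm forgets them.

This concealment has a price. Let $\Gamma_c$ be the set of auxiliary constraints that can conceal a counter constraint $c$. Whenever $c$ has a positive multiplier, all of $\Gamma_c$ is held tight and cannot conceal anything else. A private set $\Gamma_c$ for every $c$ would cost order $\beta r$ constraints per digit.

Induced matchings let us share them. A matching is *induced* if the graph has no other edge between its vertices. We use vertices as auxiliary constraints and let $\Gamma_c$ be the complement of the vertex set of an induced matching. The current digit leaves one matching available, and the pause walks through its edges. Each such edge has an endpoint outside every other matching, so it conceals all later values of the digit at once.

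With $O(r)$ vertices one can have $\log\beta=\Omega(\log r/\log\log r)$. There is then room for order $l/r$ digits, which gives (3).

## IV. Lower Bound Proofs

An *$(n,r,\beta)$-graph* is a bipartite graph with $n$ vertices that contains edge-disjoint induced matchings $M_0,\dots,M_{\beta-1}$, each with at least $r+1$ edges. Fix such a graph with $r\ge1$ and $\beta\ge2$, and fix an integer $L\ge1$.

We begin with a tool for computing solutions. Let $s_i$, $i\in I$, be $N$ affine functions on $R^N$ with linearly independent gradients. For $0<\epsilon<1$ put

$$E=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^N),\qquad \|w\|_\epsilon^2=w^TEw.$$

For $Z\subset I$, let $w_\epsilon(Z)$ minimize $\|w\|_\epsilon$ subject to $s_i(w)=0$, $i\in Z$. Define its multipliers by $Ew_\epsilon(Z)=\sum_{i\in Z}\mu_i\nabla s_i$. Let $w(Z)$ be the point of the same affine space that minimizes $|w_1|$, then $|w_2|$, and so on. Call $i\in Z$ *essential* if $s_i(w(Z\setminus\{i\}))<0$.

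*Lemma IV.1:* As $\epsilon\to0$, $w_\epsilon(Z)\to w(Z)$. Moreover, for $i\in Z$,

$$-\mu_i\,s_i\bigl(w_\epsilon(Z\setminus\{i\})\bigr)=\|w_\epsilon(Z)-w_\epsilon(Z\setminus\{i\})\|_\epsilon^2. \tag{4}$$

In particular, essential indexes have positive multipliers for small $\epsilon$.

*Proof:* Choose a basis $\{\psi^j\}$ of the directions of the affine space such that the first nonzero entries equal one and lie in distinct positions $k_j$. Then $w(Z)$ is the unique point of the space with all $w_{k_j}=0$. The point $w_\epsilon(Z)$ is determined in that space by

$$\sum_{k\ge k_j}\epsilon^{k-k_j}\psi_k^jw_k=0\quad\text{for all }j.$$

At $\epsilon=0$ this is the nonsingular system for $w(Z)$, which proves convergence.

Let $\Delta=w_\epsilon(Z)-w_\epsilon(Z\setminus\{i\})$. Optimality gives $\Delta^TEw_\epsilon(Z\setminus\{i\})=0$. Also $\Delta^TEw_\epsilon(Z)=\mu_i\nabla s_i^T\Delta$. Subtracting gives (4). ■

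Our coordinates and functions will come in corresponding blocks. The functions of a block depend only on that block and earlier ones, and they are an invertible affine function of their own block. Thus $w(Z)$ can be computed one block at a time.

**The counter.** A *gate* is a pair $j=(h,i)$ with *level* $1\le h\le L$ and *number* $1\le i\le2\beta-2$. Order the $m=(2\beta-2)L$ gates by level and then by number, and identify them with $1,\dots,m$. A gate *blocks* all gates of smaller number in its level. If its number is odd, it also blocks all gates in lower levels.

Gate $j$ has coordinates $u_j,v_j,z_j$. The first block of $w$ is

$$u_m,\dots,u_1,\ z_1,v_1,\ z_2,v_2,\ \dots,\ z_m,v_m.$$

Let $\kappa_j$ be the sum of $u_{j'}$ over all gates $j'$ that block $j$. Put $\varphi_j=\sum_{j'<j}v_{j'}$ and $\varphi=\sum_jv_j$. The gate has three *counter indexes*, with functions

$$\begin{aligned}
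s_{j,0}&=-4+4v_j+z_j+5\varphi_j+5\kappa_j,\\
s_{j,1}&=1+3u_j-2v_j-z_j-5\varphi_j+5\kappa_j,\\
s_{j,2}&=1-u_j-2v_j.
\end{aligned} \tag{5}$$

The first has *color* 0 and the other two have color 1. Note that

$$s_{j,0}+s_{j,1}+s_{j,2}=2u_j-2+10\kappa_j. \tag{6}$$

The functions determine $u$ by (6), then $v$, and then $z$. So this block is invertible.

A *configuration* is a vector $d\in\{0,\dots,2\beta-2\}^L$. Its *closed* gates are the $(h,d_h)$ with $d_h>0$. A gate is *open* if it is neither closed nor blocked by a closed gate. The first open gate is the *current* gate.

Start from $d=0$. Repeatedly close the current gate and release the closed gates that it blocks. If all entries of $d$ are even, this increases the first nonmaximal entry by one and resets the earlier entries to zero. The next closing increases that same entry again. Two closings thus add one to the base-$\beta$ number with digits $d_h/2$. There are $2(\beta^L-1)$ closings, and no closed gate is ever blocked by another closed gate.

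Put $t^*=4(\beta^L-1)$. At *stage* $t$ we use the configuration after $\lfloor t/2\rfloor$ closings. Let $S_t$ consist of all indexes of its closed gates and, if $t$ is odd, the color-0 index of its current gate.

*Lemma IV.2:* Let $0\le t<t^*$ and $a=t\bmod2$. Let $U_t$ be the set of counter indexes with $s_c(w(S_t))<0$.

a) At $w(S_t)$ we have $\varphi=a$, $-4\le s_c\le-1$ on $U_t$, and $s_c\ge1$ for counter indexes outside $S_t\cup U_t$.

b) $U_t$ is nonempty, and its indexes have color $a$ and belong to open gates.

c) All indexes of $S_t$ are essential, and $S_{t+1}\subset S_t\cup U_t$.

*Proof:* Any two of the equations $s_{j,0}=s_{j,1}=s_{j,2}=0$ can be solved for $z_j,v_j$, whatever the earlier coordinates are. Hence $u_j=0$ unless all three are imposed. For closed gates, $\kappa_j=0$, so (6) gives $u_j=1$ and (5) gives $v_j=0$.

A gate with no imposed equation has $z_j=v_j=0$. At an odd stage, the current gate has $z_j=0$ and $v_j=1$. Thus $\varphi=a$, and the values of (5) at open gates are as follows.

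| Stage | Gate | $(s_{j,0},s_{j,1},s_{j,2})$ |
|---|---|---|
| even | any open gate | $(-4,1,1)$ |
| odd | current gate | $(0,-1,-1)$ |
| odd | other open gates | $(1,-4,1)$ |

A gate blocked by a closed gate has $\kappa_j\ge1$ and $\varphi_j\in\{0,1\}$, so its three values are at least one. This proves a), b), and the inclusion in c).

If one equation of a closed gate $j$ is removed, the higher coordinates $u_{j'}$ do not change and $u_j$ becomes zero. By (6), the removed function takes the value $-2$. Removing the equation of the current gate gives the preceding even stage, where that function equals $-4$. ■

**The auxiliary constraints.** A *lane* of length $J$ has two inputs $\theta,\tau$, which are affine functions of earlier blocks. Its coordinates, in order, are $\omega_1,\omega_J,\omega_{J-1},\dots,\omega_2$. Its functions are

$$s_1=\tau-\theta+\omega_1-\sum_{i=2}^J\omega_i,\qquad s_i=\tau+\omega_i\quad(2\le i\le J).$$

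We call $\omega_1$ its *output*.

*Lemma IV.3:* Suppose that $Z$ contains exactly $k$ indexes of a lane. If $k=J$, the output at $w(Z)$ is $\theta-J\tau$. Otherwise the output is zero, the first index outside $Z$ has value $(k+1)\tau-\theta$, and all other indexes outside $Z$ have value $\tau$.

*Proof:* We have $\sum_is_i=J\tau-\theta+\omega_1$, which settles the case $k=J$. Otherwise let $i_0$ be the first index outside $Z$. We can set $\omega_1=0$, and then $\omega_i=0$ for all $i>i_0$ outside $Z$, since $s_{i_0}$ is unrestricted. The sum then determines $s_{i_0}$. ■

Add $r+1$ isolated left vertices to the graph, and order the left vertices with the new ones first. Call the result $G$. Put

$$n'=n+r+1,\qquad\delta=\frac1{32n'^2},\qquad\theta_0=1-\varphi,\qquad\theta_1=\varphi.$$

For each level $h$, color $a$, and $p\in\{0,1\}$, take a copy $G_{h,a,p}$ of $G$. Append the following blocks, in this order. Their indexes are called *auxiliary* and have color $a$.

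1) For each $a$, a *timer*: a lane of length $r$ with inputs $\theta_a,\delta$. Let $\tau_a$ be $\delta$ minus its output.
2) For each copy, a lane indexed by its left vertices, with inputs $\theta_a,\tau_a$.
3) For each right vertex $x'$ of each copy, a coordinate $\omega_{x'}$ and the function
$$s_{x'}=\omega_{x'}+\tau_a+\sum_{x\text{ adjacent to }x'}s_x. \tag{7}$$

The total number of indexes is $N=3m+2r+4Ln'$.

Put $\nu_0(i)=\lceil i/2\rceil$ and $\nu_1(i)=\lfloor i/2\rfloor$. For a counter index $c$ of color $a$ in gate $(h,i)$, define

$$\Gamma_c=\bigcup_{p=0,1}\{\text{vertices of }G_{h,a,p}\text{ not covered by }M_{\nu_p(i)}\}.$$

The constraint functions that the algorithm sees are

$$g_c=s_c-8\sum_{x\in\Gamma_c}s_x\quad(c\text{ a counter index}),\qquad g_x=s_x\quad(x\text{ auxiliary}). \tag{8}$$

Their gradients are also linearly independent. For $W\subset I$, consider

$$\min\ \tfrac12\|w\|_\epsilon^2\quad\text{subject to}\quad g_i(w)\ge0,\ i\in W. \tag{9}$$

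Call $P_t=\bigcup_{c\in S_t}\Gamma_c$ the *pinned* set. Let $t<t^*$, $a=t\bmod2$, and $W\supset S_t\cup P_t$. The *front* of a lane is its first index outside $W$, if there is one. Define $Z(t,W)\subset W$ by adding the following indexes to $S_t\cup P_t$.

- *Running case:* the timer of color $a$ has a front. In each lane of color $a$, add all indexes before the front, or the whole lane if it has no front. Also add the right vertices of color $a$ that lie in $W$ and are adjacent to a front.
- *Finished case:* the timer of color $a$ lies in $W$. Add all auxiliary indexes of color $a$ in $W$.

*Lemma IV.4:* Let $Z=Z(t,W)$.

a) At $w(Z)$, each auxiliary index outside $Z$ has value either at most $-3/4$ or in $(0,n'\delta]$. In the running case, the negative ones are the fronts of color $a$ and their neighbors outside $W$. In the finished case, they are all auxiliary indexes of color $a$ outside $W$.

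b) For small $\epsilon$, we have $g_i(w_\epsilon(Z))=0$ for all $i\in Z$, and $Ew_\epsilon(Z)$ is a combination of the $\nabla g_i$, $i\in Z$, with positive coefficients.

*Proof:* The counter block is that of $w(S_t)$, so $\theta_a=1$ and $\theta_{1-a}=0$. A right vertex outside $Z$ has $\omega_{x'}=0$. Every lane has length $J<n'$. We apply Lemma IV.3 and (7).

For color $1-a$, the timer has output zero, so $\tau_{1-a}=\delta$. Lane values outside $Z$ are positive and sum to at most $J\delta$ in each lane. Thus all values of this color outside $Z$ lie in $(0,n'\delta]$.

In the running case, $\tau_a=\delta$. In a lane with a front, the values sum to $J\delta-1$, and every value except that of the front is $0$ or $\delta$. So the front and its neighbors outside $Z$ have values at most $n'\delta-1<-3/4$. The remaining values outside $Z$ lie in $(0,n'\delta]$.

In the finished case, $\tau_a=(r+1)\delta-1<-3/4$. All left vertices of color $a$ outside $Z$ have values at most $\tau_a$. By (7), so do the right vertices outside $Z$. This proves a).

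Next we check that every auxiliary index of $Z\setminus P_t$ is essential. If a timer index is removed, it becomes the first index of its lane outside the set, and its value is negative. The same holds for a left vertex in the running case. For a right vertex, and for any vertex in the finished case, the preceding calculations give a negative value after removal. So these indexes have $\mu_x>0$ for small $\epsilon$.

Each $c\in S_t$ is essential by Lemma IV.2, and its removal changes the first $3m$ coordinates of $w(Z)$. Hence (4) gives $\mu_c=\Omega(\epsilon^{3m})$. On the other hand, the last $N-3m$ rows of $Ew_\epsilon(Z)=\sum\mu_i\nabla s_i$ involve only auxiliary multipliers. Their coefficient matrix has full column rank and does not depend on $\epsilon$. So every auxiliary $\mu_x$ is $O(\epsilon^{3m+1})$.

Since $P_t\subset Z$, all $g_i$, $i\in Z$, vanish at $w_\epsilon(Z)$. By (8), the coefficient of $\nabla g_c$ is $\mu_c$, and that of $\nabla g_x$ is

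$$\mu_x+8\sum_{c\in S_t:\ x\in\Gamma_c}\mu_c.$$

For $x\notin P_t$ this is $\mu_x>0$. For $x\in P_t$ the positive sum dominates. ■

There are finitely many sets $Z$. Fix $\epsilon$ so small that Lemma IV.4b) always holds, every nonzero value $g_i(w(Z))$ keeps its sign at $w_\epsilon(Z)$, and values at most $-3/4$ stay below $-1/2$.

**The run.** Solve (9) repeatedly, starting with $W=\emptyset$. Call an index *marked* at an iterate if $g_i\le0$ there. Assume that each new $W$ contains all indexes marked at the last iterate, and only indexes marked at one of the last $r$ iterates.

*Lemma IV.5:* At each of the first $(r+2)t^*$ iterates, some $g_i$ is below $-1/2$, and $g_i=0$ exactly for the indexes with positive multipliers.

*Proof:* Label these iterates $(t,k)$ in lexicographic order, where $0\le t<t^*$ and $0\le k\le r+1$. Let $W$ be the set used to compute iterate $(t,k)$, and put $a=t\bmod2$. We prove the following by induction.

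i) $W\supset S_t\cup P_t$, and the iterate is $w_\epsilon(Z)$ with $Z=Z(t,W)$.

ii) If $k\le r$, all counter indexes outside $S_t$ have $g_c>0$.

iii) If $k=r+1$, then $Z$ contains all auxiliary indexes of color $a$. Outside $Z$, $g_i$ is negative on $U_t$ and positive elsewhere.

Numerical values below refer to $w(Z)$.

*Step 1: The inclusion in i).* It is trivial at $(0,0)$. For $k>0$, it holds because $S_t\cup P_t$ was marked at the preceding iterate. At $(t-1,r+1)$, the marked indexes include $S_{t-1}$, $U_{t-1}$, $P_{t-1}$, and all auxiliary indexes of color $1-a$. By Lemma IV.2, these cover $S_t\cup P_t$, which settles $k=0$.

*Step 2: The timer.* Put $P_{-1}=\emptyset$. During the $r+2$ iterates of stage $t-1$, the only marked auxiliary indexes of color $a$ were pinned. Therefore:

$$\text{an auxiliary index of color }a\text{ in }W\text{ lies in }P_{t-1}\text{ or was marked earlier in stage }t. \tag{10}$$

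Timer indexes are never pinned. By (10) and Lemma IV.4a), for $k\le r$ the set $W$ contains exactly the first $k$ indexes of the timer of color $a$. So we are in the running case for $k<r$ and in the finished case for $k=r$.

*Step 3: For $k\le r$ and $c\in U_t$, some vertex of $\Gamma_c$ has value at most $-3/4$.* Let $c$ belong to the open gate $(h,i)$, and let $d_h$ refer to stage $t$. Then $i>d_h$. Put $p=d_h\bmod2$, so that

$$\nu_p(d_h-1)=\nu_p(d_h)<\nu_p(i). \tag{11}$$

We work in the copy $G_{h,a,p}$.

For $t\ge1$, any index of $S_{t-1}$ in level $h$ belongs to a gate numbered $d_h$ or $d_h-1$. Indeed, the only other possibility is that level $h$ has just been reset by a higher odd gate. That gate would block $(h,i)$, which is open. Also, the indexes of color $a$ and level $h$ in $S_t$ are exactly those of color $a$ in the closed gate $(h,d_h)$, if it exists. There are two cases.

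*Case 1) $d_h=0$.* No vertex of this copy lies in $P_{t-1}$ or $P_t$. By (10), the front moves through the isolated vertices, one per iterate. The $(k+1)$st is outside $W$ and has a negative value, also when $k=r$. All isolated vertices lie in $\Gamma_c$.

*Case 2) $d_h>0$.* The vertices of this copy outside $P_t$ are those of $M=M_{\nu_p(d_h)}$. By (11), none lies in $P_{t-1}$. List the edges of $M$ as $x_1x_1',x_2x_2',\dots$ in lane order.

We claim that $W$ contains $x_1,\dots,x_k$ and no endpoint of a later edge of $M$. For $k=0$ this follows from (10). If it holds for some $k<r$, the front is $x_{k+1}$. As $M$ is induced, the only unpinned neighbor of the front is $x'_{k+1}$. The marked unpinned vertices are therefore $x_1,\dots,x_{k+1}$ and $x'_{k+1}$. This gives the claim for $k+1$.

By Lemma IV.4a), both $x_{k+1}$ and $x'_{k+1}$ have values at most $-3/4$, also when $k=r$. By (11), the edge between them is not in $M_{\nu_p(i)}$. That matching is induced, so it misses one of the two endpoints. This endpoint lies in $\Gamma_c$.

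*Step 4: The solution of (9).* Since $|\Gamma_c|\le2n'$, positive auxiliary values lower $g_c$ by at most $16n'^2\delta=1/2$. Counter indexes outside $S_t\cup U_t$ thus have $g_c\ge1/2$. If $k\le r$ and $c\in U_t$, Step 3 gives

$$g_c\ge-4+8\cdot\tfrac34-\tfrac12>0.$$

This proves ii). The negative auxiliary indexes lie outside $W$. By Lemma IV.4b), $w_\epsilon(Z)$ satisfies the KKT condition of (9), which proves i) for $k\le r$.

At $(t,r)$ every auxiliary index of color $a$ is marked. So for $k=r+1$ they all lie in $Z$, and $g_c=s_c\le-1$ on $U_t$. This proves iii). No index of $U_t$ was marked at $(t,0),\dots,(t,r)$, so $W\cap U_t=\emptyset$. The KKT condition holds again, and the induction is complete.

In every case the values outside $Z$ are nonzero, and at least one is at most $-3/4$. The lemma follows from the choice of $\epsilon$. ■

We now pass from (9) to an SVM.

*Theorem IV.6:* Suppose that an $(n,r,\beta)$-graph exists, where $r\ge1$ and $\beta\ge2$. For every $L\ge1$ there is a problem (1) with $l\le14L(n+\beta)$ that has the following properties.

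a) $Q$ is positive definite, and $Q,C$ are rational with bit length polynomial in $l$.

b) For every even $q\ge2$ and every memory between $1$ and $r$, the first $4(r+2)(\beta^L-1)$ iterates of Algorithm I.1 are nonoptimal. Each of them misclassifies a training point.

c) If $q\ge l$, then at these iterates the SVM$^{\text{light}}$ selection equals $A^k$.

*Proof:* Write $4g(w)=Rw+\bar g$ and put $H_0=RE^{-1}R^T$. This matrix is positive definite because $R$ is invertible. If $\lambda$ is the multiplier vector of (9), with its constraints multiplied by four, then $4g(w)=H_0\lambda+\bar g$ at the solution.

Add an index $0$ and define

$$\bar e=\begin{bmatrix}1\\e+\bar g\end{bmatrix},\qquad H=\eta\,\bar e\bar e^T+\begin{bmatrix}0&0\\0&H_0\end{bmatrix},\qquad \zeta=\begin{bmatrix}1/\eta-(e+\bar g)^T\lambda\\ \lambda\end{bmatrix}.$$

For $\eta>0$, $H$ is positive definite. Since $\eta\bar e^T\zeta=1$,

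$$H\zeta-e=\begin{bmatrix}0\\4g(w)\end{bmatrix}. \tag{12}$$

Choose $\eta$ so small that $\zeta_0>0$ for every $W\subset I$. Then choose $C$ larger than all entries of these vectors $\zeta$. Let $Q=\operatorname{diag}(H,H)$, with label $1$ on the first block and $-1$ on the second. As $n\ge2(r+1)$,

$$l=2(N+1)\le2(6\beta L+n+6nL)\le14L(n+\beta).$$

Let $B$ consist of both copies of $\{0\}\cup W$, with all other variables fixed at zero. By (12), $\alpha=(\zeta,\zeta)$ satisfies the KKT condition of (2) with $b=0$. The solution is unique because $Q$ is positive definite. The multiplier is unique because $\zeta_0$ is free.

Step 1) of Algorithm I.1 corresponds to $W=\emptyset$. By induction, Lemma IV.5 and Lemma II.3 show that $A^k$ consists of both copies of index $0$ and of the marked indexes. The algorithm therefore follows the run of Lemma IV.5, and c) holds.

Each of these iterates has an entry $g_i^k<-2$. Since the free variables force $b=0$, the iterate is nonoptimal. Also, $g_i^k+1$ is $y_i$ times the decision value at point $i$, so that point is misclassified.

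It remains to bound the bit length. For $Z\subset I$, let $\lambda_Z=-((H_0)_{ZZ})^{-1}\bar g_Z$, with all other entries zero. Our requirements on $\epsilon$ concern only signs of entries of $\lambda$, $H_0\lambda+\bar g$, and $H_0\lambda+\bar g+2e$. By Cramer's rule, these entries are quotients of polynomials in $1/\epsilon$ whose integer coefficients have $N^{O(1)}$ bits, uniformly in $Z$. By Cauchy's bound on roots, their signs are constant on an interval $0<\epsilon\le2^{-N^{O(1)}}$. So $\epsilon$, and then $\eta$ and $C$, can be chosen with polynomial bit length. ■

Two vertex-disjoint matchings form a $(4(r+1),r,2)$-graph. For $r=1$ and $q\ge l$, the theorem thus gives $2^{\Omega(l)}$ iterations for the method of [13] started at $\alpha^1$.

For growing $r$ we need more matchings. The next result is due to Fischer *et al.* [7]. We include a version of their construction with the constants we need.

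*Lemma IV.7:* For every $r\ge3$ there is an $(n,r,\beta)$-graph with $n\le32(r+1)$, $2\le\beta\le r$, and $\log\beta=\Omega(\log r/\log\log r)$.

*Proof:* Let $D\ge2$ be the largest even integer with $m_0=(2D)^D/4\le r+1$. Then $D=\Theta(\log r/\log\log r)$. Put $\beta=\lfloor\exp(D/16)\rfloor\le r$. If $\beta<2$, then $r$ is bounded, and we use two vertex-disjoint matchings instead.

By Hoeffding's inequality, two independent uniform vectors in $\{1,-1\}^D$ have inner product exceeding $D/2$ in absolute value with probability at most $2\exp(-D/8)$. A union bound gives such vectors $\xi_0,\dots,\xi_{\beta-1}$ with $|\xi_i^T\xi_j|\le D/2$ for $i\ne j$.

Take left vertices $\{1,\dots,2D\}^D$ and separate right vertices $\{0,\dots,2D+1\}^D$. There are at most $16m_0$ vertices. Let $M_j$ join $x$ to $x+\xi_j$ whenever

$$\xi_j^Tx\bmod2D\in[0,D/2).$$

Varying the first coordinate of $x$ shows that $|M_j|=m_0$. The matchings are edge-disjoint because the $\xi_j$ are distinct. Let the graph be their union.

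Suppose that both ends of an edge of $M_i$, $i\ne j$, are covered by $M_j$. Their inner products with $\xi_j$ lie in $[0,D/2)$ and $[D,3D/2)$ modulo $2D$. Then $\xi_i^T\xi_j$ lies in $(D/2,3D/2)$ modulo $2D$, a contradiction. So each $M_j$ is induced.

Finally, take $\lceil(r+1)/m_0\rceil\le2(r+1)/m_0$ disjoint copies and unite corresponding matchings. ■

We can now state the main result.

*Theorem IV.8:* The bounds (3) hold. Moreover, $T(l,r(l))$ is polynomially bounded if $r(l)=\Omega(l)$, and is superpolynomial if $r(l)=o(l/\log\log l)$. For $r=\lfloor l/620\rfloor$ it is at least $l^{1+\Omega(1/\log\log l)}$.

*Proof:* The upper bounds follow from Theorem II.2. The graph of Lemma IV.7 has $14(n+\beta)\le620r$. Theorem IV.6 with $L=\lfloor l/(620r)\rfloor$ gives

$$T(l,r)\ge4(r+2)(\beta^L-1)\ge r\beta^L.$$

This proves the lower bound in (3) and the last claim.

If $\sqrt l\le r=o(l/\log\log l)$, then (3) gives $\log T/\log l\to\infty$. Smaller memories are covered by the example for $r=\lceil\sqrt l\rceil$, by Theorem IV.6b). ■

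## V. Extensions

The Gaussian kernel is the example given in [13] for its positive definiteness assumption. Restricting to this kernel does not help.

*Theorem V.1:* Parts b) and c) of Theorem IV.6 can be realized by distinct points $x_i$ with real coordinates and the kernel $\exp(-\|x_i-x_j\|^2)$.

*Proof:* Let $K$ be the kernel matrix of Theorem IV.6, and put $\Delta_{ij}=K_{ii}+K_{jj}-2K_{ij}$. For nonzero $z$ with $e^Tz=0$ we have $z^T\Delta z=-2z^TKz<0$. For small $\gamma>0$, the matrix with entries

$$-\log(1-\gamma\Delta_{ij}/2)=\gamma\Delta_{ij}/2+O(\gamma^2)$$

is therefore also negative definite on $e^Tz=0$. It has zero diagonal and positive off-diagonal entries.

A symmetric matrix with zero diagonal that is negative semidefinite on $e^Tz=0$ is a matrix of squared Euclidean distances [16]. So there are distinct points whose Gaussian kernel matrix is $K'_{ij}=1-\gamma\Delta_{ij}/2$.

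Use the upper bound $C/\gamma$, and let $f'$ be the new objective. On $y^T\alpha=0$ we have $f'(\alpha/\gamma)=f(\alpha)/\gamma$. Also, $y_i\nabla f'(\alpha/\gamma)_i-y_i\nabla f(\alpha)_i$ does not depend on $i$, and is absorbed by $b$. The working sets and decision values are unchanged. ■

The examples also apply to two other formulations discussed in [13]. With quadratic penalties, the Hessian has the form $\tilde Q+I/C$, where $I$ is now the identity matrix, and there are no upper bounds. Our $Q$ has this form with $\tilde Q$ positive semidefinite once $C$ is large. In the bound-constrained formulation, the equality is removed and $\frac12(y^T\alpha)^2$ is added to $f$. This term has zero gradient at all our iterates. In both cases, selecting free indexes and violators gives the same run.

## VI. Conclusion and Discussion

Exact subproblem solutions are central to the convergence proof in [13]. They do not give a polynomial iteration bound, even when all violators are selected and kept for $o(l/\log\log l)$ iterations. In particular, an index that has looked safe for almost $l$ iterations may still be needed.

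Our examples are worst cases. They use exponentially separated scales, a large $C$, and a feature space whose dimension grows with $l$. They do not conflict with the bounds of [11] and [14]. They also do not cover rules that keep an index longer each time it returns.

We have not removed the factor $\log\log r$ in (3). In our proof it comes only from Lemma IV.7, since Theorem IV.6 accepts any graph. Suppose that, for some fixed $\gamma>0$ and infinitely many $r$, there are graphs with $O(r)$ vertices and $r^\gamma$ edge-disjoint induced matchings of size $r+1$. Then the upper bound in (3) is tight for those $r$ and all $l$ above a constant multiple of $r$. Conversely, a uniform bound $\log T(l,r)=o((l/r)\log r)$ as $r\to\infty$ and $l/r\to\infty$ would rule out such bipartite graphs. To our knowledge, their existence is an open case of the Ruzsa–Szemerédi problem.
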